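\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,float,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\smin}{s_{\min}}
\newcommand{\tr}{\operatorname{tr}}

\title{Computational Limits of Higher-Order Group Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In higher-order group synchronization, $m$ unknown elements of a compact group are measured $n$ at a time, each measurement being defined up to a common group action. The basic question is whether processing such measurements directly is better than reducing them to pairs. We answer it under the uniform corruption model, for every compact group and for orders up to linear in $m$. Let $\kappa$ be the signal-to-noise ratio of the pairwise reduction. First, we show that a pairwise spectral method succeeds when $\kappa>1$, and that one higher-order voting step then makes the error exponentially small in $n$. Then, we determine the cost of recovery when $\kappa<1$. For orders that are at least logarithmic in the size of the data, it is governed by
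\[
D_*=\frac{m}{n^2}\log\frac{2}{\kappa}.
\]
A search over $O(1+D_*)$ seed hyperedges recovers all the unknowns, while no sum of functions of $cD_*$ measurements has nonvanishing correlation with them. For bounded orders, including $n=2$, the lower bound holds up to degree linear in $m$. With polynomially many measurements, low-degree estimators therefore cannot improve on the pairwise threshold, even by a constant factor, when $n\ll\sqrt{m/\log m}$. When $n\ge C\sqrt{m\log m}$, a polynomial-time algorithm tolerates any polynomial number of outliers.
\end{abstract}

\section{Introduction}

Group synchronization asks for elements $g_1,\dots,g_m$ of a group $G$, given corrupted observations of the ratios $g_ig_j^{-1}$. Duncan and Kileel \cite{DK} introduced a higher-order version, in which each observation records $n$ of the elements up to a common right multiplication. Small orders arise in computer vision and cryo-electron microscopy. Large orders arise in distributed synchronization, where subsets of the data are synchronized separately and must then be aligned.

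The premise of this program is that an $n$-wise measurement is worth more than the pairs it contains, and the evidence so far is mixed. The guarantees for the message passing method of \cite{DK}, which extends that of Lerman and Shi \cite{LS}, deteriorate as $n$ grows \cite[Section 6.4]{DK}. Yet the method often outperforms pairwise methods in experiments. Its authors point out that they have no theory for this, and that even a fair comparison is hard to formulate \cite[Section 7.1.1]{DK}.

In this paper, we compare the two approaches by the number of outliers that they tolerate. Given $K$ good hyperedges, the pairwise threshold is
\begin{equation}\label{eq:B2}
B_2:=\frac{\theta^2n(n-1)K^2}{m-1}
\end{equation}
bad hyperedges, where $\theta\in(0,1]$ depends only on the noise. We show that a computational budget of $D$ multiplies this number by $\exp(\Theta(Dn^2/m))$ once $Dn^2/m$ is large, and that it gains nothing while $Dn^2/m$ is small. In the upper bound, $D$ is the exponent of the running time. In the lower bound, it is the degree of the estimator.

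\subsection{Earlier Work}

For $n=2$, the spectral threshold was predicted by Singer \cite{Si} and analyzed for compact groups by Romanov and Gavish \cite{RG}. Stephan and Zhu \cite{SZ} attain the corresponding threshold in hypergraph block models of fixed order.

The closest lower bound is due to Kunisky \cite{Ku}. For models of fixed order with finitely many labels, he shows that low-degree \emph{testing} is governed by the lowest nontrivial marginal. His results include the sharp threshold for pairwise synchronization over finite groups, up to degree $O(m/\log m)$. Pairwise Gaussian models are treated in \cite{KBK} for testing, and in \cite{Li} for estimation under the low-degree conjecture. Unconditional low-degree bounds for \emph{estimation} begin with \cite{ScW}. Sohn and Wein \cite{SW} obtained sharp thresholds at degree $m^c$ by a duality argument. Fu, Jones, Sohn and Wein \cite{FJSW} reached degree $o(m)$ in the rank-one spiked Wigner model, using function-valued dual certificates. We work in the same duality framework. These results do not cover growing order, and the estimation results do not cover nonabelian groups.

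Searching over seeds is a familiar way to trade time for signal, notably in sparse PCA \cite{DKWB,HSV}. For $G=\mathbb Z/2\mathbb Z$ our problem resembles sparse PCA with missing entries, and that analogy suggests the scale $m/n^2$. Testing a set against its overlap with a trusted set is the idea behind direct product decoding \cite{IJKW}. A different transition at $\sqrt m$, in the number of communities of a block model, appears in \cite{CMSW}.

\subsection{Contribution of This Work}

Let $B$ be the number of bad hyperedges, and put $\kappa=B_2/B$. Our algorithms assume that a typical vertex lies in $\omega(\log^2m)$ good hyperedges, which is within a polylogarithmic factor of what is needed to cover the vertices.

\smallskip\noindent\textbf{Recovery above the pairwise threshold:} For $\kappa>1$ and any order, Theorem \ref{thm:above} gives mean squared error $Ce^{-cn}+o(1)$ in polynomial time.

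\smallskip\noindent\textbf{Recovery below the pairwise threshold:} For $n\ge C\log(m+K+B)$, Theorem \ref{thm:seeded} recovers every vertex in time $(m+K+B)^{O(1+D_*)}$.

\smallskip\noindent\textbf{A matching lower bound:} Theorem \ref{thm:lower} is our main result. For $\kappa<1$, it rules out estimators of degree $c(m/n^2)\min\{\log(2/\kappa),n\}$, even if they depend arbitrarily on the hypergraph. The proof constructs a dual certificate by M\"obius inversion of a connectivity indicator. To handle nonabelian groups, the indicator is made operator-valued by evaluating a decision tree on projections.

\section{Problem Setup}

Section \ref{sec:model} defines the model. Section \ref{sec:benchmark} describes the pairwise experiment and the class of estimators used for comparison.

\subsection{The Uniform Corruption Model}\label{sec:model}

Fix a compact metrizable group $G$, with its Haar probability measure. Fix also a nonconstant probability density $\nu\in L^2(G)$ that is invariant under inversion and conjugation. For an irreducible unitary representation $\rho$ of dimension $r_\rho$, Schur's lemma gives $\int\rho\,\nu=a_\rho I$ with $a_\rho$ real. Set
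\[
Q:=\|\nu\|_2^2=\sum_\rho r_\rho^2a_\rho^2,\qquad \theta:=\max_{\rho\text{ nontrivial}}a_\rho^2 .
\]
Fix a representation $\pi$ that attains the maximum, and write $r=r_\pi$ and $a=a_\pi$. For example, a finite group with no noise has $Q=|G|$ and $\theta=1$, and every nontrivial $\rho$ attains the maximum. For $SO(3)$ with heat kernel noise, $\pi$ is the standard representation.

\begin{definition}[Uniform Corruption Model]
The vertex potential $g=(g_1,\dots,g_m)$ has independent Haar entries. The hypergraph $H$ on $V=[m]$ has $\mathrm{Poisson}(K)$ good hyperedges and $\mathrm{Poisson}(B)$ bad hyperedges, each an independent uniform $n$-subset of $V$. Let $\Delta\subseteq G^n$ be the diagonal subgroup. A good hyperedge $h$ carries the measurement $(\xi_{h,i}g_i)_{i\in h}\Delta$, where the $\xi_{h,i}$ are independent with density $\nu$. A bad hyperedge carries a uniform element of $G^n/\Delta$. The observer is not told which hyperedges are good.
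\end{definition}

This is a Poisson version of the model in \cite[Section 6.3]{DK}, with noise on each entry. The parameters there correspond to $K=p(1-q)\binom mn$ and $B=pq\binom mn$. The Poisson and Bernoulli hypergraphs are within total variation distance $(K+B)^2/\binom mn$, which is negligible in Theorem \ref{thm:seeded}. The proof of Theorem \ref{thm:lower} applies to both.

We replace each coset by a uniformly random representative $Y_h\in G^h$. Thus $Y_{h,i}=\xi_{h,i}g_ib_h$ on a good hyperedge, with $b_h$ an independent Haar element. On a bad hyperedge the entries are independent and Haar. The main parameters are
\[
\kappa:=\frac{B_2}{B},\qquad d:=\frac{Kn}{m},\qquad \eta:=\frac K{K+B},\qquad q:=1-\eta .
\]
Splitting the hyperedges at random gives batches that are independent given $g$. A batch with fraction $\lambda$ of the data has parameters $\lambda\kappa$ and $\lambda d$.

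Throughout, $m\to\infty$, and $K$, $B$ and $2\le n\le m/8$ are known and may depend on $m$. Constants $c,C>0$ depend only on $G$, $\nu$ and parameters declared to be fixed. They may change between occurrences.

\subsection{The Pairwise Benchmark}\label{sec:benchmark}

A natural pairwise competitor receives $\binom n2$ independent pair measurements in place of each hyperedge. This is the model of order $2$ with parameters $\binom n2K$ and $\binom n2B$. By \eqref{eq:B2}, it has exactly the same value of $\kappa$.

To measure success, fix a real $x\in L^2(G)$ with mean zero and norm one, such as a normalized matrix entry of a real representation. We also write $x$ for the random variable $x(g_1g_2^{-1})$.

\begin{definition}[Degree-$D$ Estimator]
An estimator has \textbf{degree} at most $D$ if it has the form
\[
f=\sum_{F\subseteq H,\ |F|\le D}f_{H,F}\big((Y_h)_{h\in F}\big),
\]
where the $f_{H,F}$ are arbitrary real square-integrable functions. Let $\Corr_D(x)$ be the supremum of $\E[fx]/\sqrt{\E f^2}$ over such $f$ with $0<\E f^2<\infty$.
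\end{definition}

The least mean squared error at degree $D$ is $1-\Corr_D(x)^2$, and $D=\infty$ allows all estimators. This is the coordinate degree of \cite{Ku}, with a whole measurement as one coordinate. For example, any sum of functions of the consistency of cycles with at most $D$ hyperedges has degree at most $D$. Degree $D$ is the standard proxy for running time $m^{\widetilde O(D)}$, and degree $O(\log m)$ for polynomial time. This correspondence is a heuristic with known exceptions \cite{BHJK}, and none of our proofs uses it.

We first record a limit on all estimators.

\begin{proposition}\label{prop:info}
The mutual information between $g_1g_2^{-1}$ and $(H,Y)$ is at most $\kappa Q^n/(2\theta^2)$. Consequently, $\Corr_\infty(x)^2\le\|x\|_\infty^2\,\kappa Q^n/\theta^2$.
\end{proposition}

\begin{proof}
Given $g$ and $H$, the $\chi^2$ divergence of $Y_h$ from Haar measure is at most $\eta^2Q^n$. Hence $I(g;Y\mid H)\le(K+B)\eta^2Q^n\le K^2Q^n/B$. By independence and symmetry of the $g_j$,
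\[
I(g_1g_2^{-1};H,Y)\le I(g_2;Y\mid g_1,H)\le\frac{I(g;Y\mid H)}{m-1}\le\frac{\kappa Q^n}{\theta^2n(n-1)} .
\]
The second claim follows from Pinsker's inequality.
\end{proof}

In particular, no estimator succeeds in the pairwise benchmark when $\kappa\to0$.

\section{Recovery of the Vertex Potential}\label{sec:recovery}

Section \ref{sec:spectral} treats $\kappa>1$. Section \ref{sec:seeded} reduces smaller values of $\kappa$ to that case.

The goal is to estimate the matrices $R_i=\pi(g_i)$ up to a common unitary factor. Stack them into $R\in\mathbb C^{mr\times r}$. For $X\in\mathbb C^{mr\times r}$ with blocks $X_i$, put $Z(X)=R^*X/m$. Call $X$ \emph{$\alpha$-aligned} if
\[
\smin(Z(X))\ge\alpha\qquad\text{and}\qquad\max_i\|X_i\|_F\le r/\alpha ,
\]
where $\smin$ is the least singular value. If $\|X\|_F^2\le mr$ and $\smin(Z(X))\ge2\alpha$, then \emph{truncating} $X$, by zeroing the blocks of norm above $r/\alpha$, makes it $\alpha$-aligned. Indeed, this changes $Z(X)$ by at most $(\alpha/r)\|X\|_F^2/m\le\alpha$.

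\subsection{Spectral Initialization and Voting}\label{sec:spectral}

The \emph{spectral method} uses only pairwise ratios. Let $A=\sum_{h\in H}A_h$, where the $(i,j)$ block of $A_h$ is $\pi(Y_{h,i}Y_{h,j}^{-1})$ for distinct $i,j\in h$, and is zero otherwise. The method returns the matrix $X$ of top $r$ orthonormal eigenvectors of $A$, multiplied by $\sqrt m$.

\begin{proposition}\label{prop:spectral}
Fix $\varepsilon>0$. If $\kappa\ge1+\varepsilon$ and $d/\log^2m\to\infty$, then with high probability the spectral method satisfies $\smin(Z(X))\ge1-\kappa^{-1/2}-o(1)$.
\end{proposition}

The proof is in Appendix \ref{app:spectral}. The next step uses the fact that the entries of a hyperedge are good or bad together. Define
\[
T_h(X)=\frac1n\sum_{j\in h}\pi(Y_{h,j})^*X_j,\qquad T_{h,i}(X)=\frac1{n-1}\sum_{j\in h\setminus\{i\}}\pi(Y_{h,j})^*X_j .
\]
Condition on $g$ and on a matrix $X$ with blocks of norm $O(1)$, and draw a new hyperedge. For every fixed $t>0$,
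\begin{equation}\label{eq:conc}
\begin{aligned}
\Prob\big(\|\pi(b_h)T_h-aZ(X)\|_F>t\big)&\le Ce^{-cn}&&\text{if $h$ is good},\\
\Prob\big(\|T_h\|_F>t\big)&\le Ce^{-cn}&&\text{if $h$ is bad}.
\end{aligned}
\end{equation}
For the first bound, $\pi(b_h)T_h$ is the average over $j\in h$ of $R_j^*\pi(\xi_{h,j})^*X_j$. Apply Hoeffding's inequality \cite{Ho} entrywise, first to the noise and then to the sample $h$. For the second bound, the summands are independent and centered given $h$. The same bounds hold for $T_{h,i}$ given $i\in h$, since omitting vertex $i$ changes the mean by $O(1/m)$.

The \emph{voting step} with parameter $\alpha$ returns the unitary polar factor $\widehat X_i$ of
\[
N_i=\sum_{h\ni i}\pi(Y_{h,i})\,T_{h,i}(X)\,\mathbf 1\{\|T_{h,i}(X)\|_F\ge|a|\alpha/2\}.
\]

\begin{lemma}\label{lem:vote}
Fix $\alpha>0$. Let $X$ be $\alpha$-aligned and, given $g$, independent of the data used for voting. Let $U$ be the polar factor of $Z(X)$. Then for all $i$ and $t>0$,
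\[
\Prob\big(\|\widehat X_i-R_iU\|_F>t\mid g,X\big)\le Ce^{-c\omega t^2},\qquad \frac1\omega:=\frac1d+\frac1m+\Big(1+\frac n\kappa\Big)e^{-cn}.
\]
\end{lemma}

\begin{proof}
We may assume that $\omega\ge1$ and $t\le2\sqrt r$. The matrix $N_i$ is a compound Poisson sum of bounded terms, with good rate $d$ and bad rate $Bn/m\le2nd^2/\kappa$. By \eqref{eq:conc} and the independence of $\xi_{h,i}$, a good term has mean $\theta R_iZ(X)+O(e^{-cn}+1/m)$. A bad term has mean zero, because $Y_{h,i}$ is an independent Haar element, and it is nonzero with probability at most $Ce^{-cn}$.

Hence $N_i/(\theta d)$ estimates $R_iZ(X)$ with bias $O(1/\omega)$ and variance $O(1/\omega)$, and its terms have size $O(1/d)$. Bernstein's inequality gives the stated tail for $\|N_i/(\theta d)-R_iZ(X)\|_F$. The singular values of $R_iZ(X)$ are at least $\alpha$, so the polar factor is $C$-Lipschitz near this matrix. Its value there is $R_iU$.
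\end{proof}

\begin{theorem}\label{thm:above}
Fix $\varepsilon>0$. If $\kappa\ge1+\varepsilon$ and $d/\log^2m\to\infty$, then the spectral method followed by voting gives
\[
\E\min_{U\in U(r)}\frac1m\sum_{i=1}^m\|\widehat X_i-R_iU\|_F^2\le Ce^{-cn}+o(1).
\]
If also $n\ge C\log\log m$, then $\min_U\max_i\|\widehat X_i-R_iU\|_F\to0$ in probability.
\end{theorem}

\begin{proof}
Reserve a constant fraction of the hyperedges for voting, small enough that the rest have $\kappa\ge1+\varepsilon/2$. By Proposition \ref{prop:spectral} and truncation, the rest give an $\alpha$-aligned matrix with high probability, for a constant $\alpha>0$. Apply Lemma \ref{lem:vote} and integrate the tail. If $n\ge C\log\log m$, then $\omega/\log m\to\infty$, and a union bound gives the second claim.
\end{proof}

\subsection{Seeded Synchronization}\label{sec:seeded}

Suppose that $D$ good hyperedges are known. A new hyperedge meets their union in about $s=Dn^2/m$ vertices. Testing this overlap keeps most good hyperedges and rejects all but a fraction $e^{-cs}$ of the bad ones, which multiplies $\kappa$ by about $e^{cs}$. Algorithm \ref{alg:seeded} tries every choice of seeds. Their unknown alignments need not be searched, because one sign per seed is enough.

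\begin{algorithm}[H]
\caption{Seeded Higher-Order Synchronization}\label{alg:seeded}
\textbf{Require:} Measurements $(H,Y)$ and a number of seeds $D$. Put $s=Dn^2/m$.\\
\textbf{Steps:}
\begin{enumerate}
\item Split $H$ uniformly at random into four batches $H^0,H^1,H^2,H^3$.
\item For all distinct $h_1,\dots,h_D\in H^0$ and all signs $\epsilon_1,\dots,\epsilon_D$, form a candidate as follows.
\begin{enumerate}
\item Let $S_k=h_k\setminus\bigcup_{l<k}h_l$ and $S=\bigcup_kS_k$. Put $X^0_j=\epsilon_k\pi(Y_{h_k,j})$ for $j\in S_k$, and $X_j^0=0$ for $j\notin S$.
\item Keep $h\in H^1$ if $|h\cap S|\le2s$ and $\|nT_h(X^0)\|_F\ge\theta s/(16r)$. Restrict each kept hyperedge to a uniform $\lfloor n/2\rfloor$-subset of $h\setminus S$.
\item Apply the spectral method to the restricted hyperedges on $V\setminus S$. Extend the result by zero and truncate it with $\alpha=1/8$.
\end{enumerate}
\item Select a candidate $X$ that maximizes the score $\#\{h\in H^2:\smin(T_h(X))\ge|a|/16\}$.
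\item Apply the voting step to $X$, using $H^3$ and $\alpha=1/32$.
\end{enumerate}
\textbf{Ensure:} $\{\widehat X_i\}_{i\in V}$.
\end{algorithm}

\begin{theorem}\label{thm:seeded}
There are constants $C_0,C_1$ with the following property. Let $N=m+K+B$, and suppose that $d/\log^2m\to\infty$ and $n\ge C_1\log N$. Take
\[
D=\Big\lceil C_0\frac m{n^2}\log\Big(2+\frac1\kappa\Big)\Big\rceil .
\]
Then Algorithm \ref{alg:seeded} uses $(2N)^DN^{O(1)}$ operations with high probability, and $\min_U\max_i\|\widehat X_i-R_iU\|_F\to0$ in probability.
\end{theorem}

\begin{proof}
We choose $C_0$ large, and then $C_1\ge8C_0$ large. For large $m$ we have $1/\kappa\le B$, so $nD\le m/8+n\le m/4$ and $s\le n/4$. Since $K=dm/n\gg D$, with high probability $H^0$ has at least $D$ good hyperedges and at most $N$ hyperedges in all. This gives the running time. We follow the candidate whose seeds are the first $D$ good hyperedges of $H^0$.

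\emph{The seeds.} The expected overlap of $h_k$ with the earlier seeds is at most $n/4$. By Hoeffding's inequality and $n\ge C_1\log m$, with high probability every $k\le D$ satisfies
\[
|S_k|\ge\frac n2\qquad\text{and}\qquad\Big\|\sum_{j\in S_k}R_j^*\pi(Y_{h_k,j})-a|S_k|\pi(b_{h_k})\Big\|_F\le\frac{|a|n}{8r}.
\]
The first column of $\pi(b_{h_k})$ is a unit vector in $\mathbb R^{2r}$. Hence, for one of the $2r$ coordinates, the absolute values weighted by $|S_k|$ sum to at least $nD/(4r)$. Take $\epsilon_k$ to be the sign of that coordinate. Then
\begin{equation}\label{eq:seed}
\|R^*X^0\|_F\ge\frac{|a|nD}{8r}.
\end{equation}
We condition on the seeds, their signs and $(g_j)_{j\in S}$. The other $g_j$ remain independent and Haar.

\emph{The filter.} For a good $h\in H^1$, the matrix $\pi(b_h)\,nT_h(X^0)$ has mean $(an/m)R^*X^0$. By \eqref{eq:seed}, this mean has norm at least $\theta s/(8r)$. The total variance is at most $rn|S|/m\le rs$, since sampling without replacement does not increase variance. The mean and variance of $|h\cap S|$ are at most $s$. By Chebyshev's inequality, $h$ is kept with probability at least $1-C/s\ge1/2$. For a bad $h$ with $|h\cap S|\le2s$, the matrix $nT_h(X^0)$ is a sum of at most $2s$ bounded, independent, centered terms. So a bad hyperedge is kept with probability at most $Ce^{-cs}$.

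The decision to keep $h$ depends only on $h\cap S$ and the entries there, and it does not depend on $b_h$. The restricted hyperedges therefore form an instance of the same model on $V\setminus S$, with
\[
m'\ge3m/4,\qquad n'=\lfloor n/2\rfloor,\qquad K'\ge K/8,\qquad B'\le CBe^{-cs}.
\]
Thus $d'\ge d/24$, and $\kappa'\ge c\kappa e^{cs}\ge4$ by the choice of $C_0$. By Proposition \ref{prop:spectral}, the candidate has $\smin(Z)\ge3/8-o(1)$ before truncation. After truncation it is $1/8$-aligned.

\emph{The selection.} By \eqref{eq:conc}, this candidate has score at least $K/8$ with high probability. Consider any candidate with $\smin(Z)<1/32$. By \eqref{eq:conc}, each hyperedge of $H^2$, good or bad, counts toward its score with probability at most $Ce^{-cn}$. The score is then Poisson with mean at most $CNe^{-cn}\le e^{-cn/2}$. It reaches $K/8$ with probability at most $e^{-cnK/16}=e^{-cdm/16}$. There are at most $(2N)^D\le e^{nD}\le e^m$ candidates, and $d\to\infty$. So the selected candidate is $1/32$-aligned with high probability.

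Finally, $1/\kappa\le N$ and $n\ge C_1\log N$ give $\omega/\log m\to\infty$ in Lemma \ref{lem:vote}. A union bound over the vertices completes the proof.
\end{proof}

For a finite group without noise, we can run either algorithm for every nontrivial irreducible representation. Uniform convergence then gives exact recovery of all the ratios $g_ig_j^{-1}$.

\section{Analysis of Low-Degree Estimators}\label{sec:lower}

This section proves that the threshold in Theorem \ref{thm:above} and the exponent in Theorem \ref{thm:seeded} are matched by a lower bound on the degree. There is no assumption on $d$.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1)$. There are constants $c,C>0$ such that, whenever
\[
\kappa\le1-\varepsilon\qquad\text{and}\qquad D\le c\,\frac m{n^2}\min\Big\{\log\frac2\kappa,\ n\Big\},
\]
every real $x\in L^2(G)$ with mean zero and norm one satisfies $\Corr_D(x)^2\le C/m$.
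\end{theorem}

Following \cite{SW,FJSW}, we construct a random variable $u$ of small norm such that $\E[fu]=\E[fx]$ for every $f$ of degree at most $D$. Section \ref{sec:diagrams} expands the likelihood, Section \ref{sec:certificate} constructs $u$ on an arbitrary hypergraph, and Section \ref{sec:count} averages over the hypergraph.

\subsection{Diagrams}\label{sec:diagrams}

Fix $H$. Inner products and norms in this section refer to Haar measure on all the variables $Y_{h,i}$. Put $\psi=\nu-1$. Given $g$, the $Y_h$ are independent with densities
\[
L_h=q+\eta\int\prod_{i\in h}\nu(Y_{h,i}b^{-1}g_i^{-1})\,db=1+\sum_{S\subseteq h,\ |S|\ge2}\ell_{h,S},
\qquad
\ell_{h,S}:=\eta\int\prod_{i\in S}\psi(Y_{h,i}b^{-1}g_i^{-1})\,db .
\]
The terms with $|S|=1$ vanish on integrating over $b$. Note that $L_h\ge q$.

A \emph{piece} is a pair $(h,S)$ with $S\subseteq h$ and $|S|\ge2$. A \emph{diagram} $\alpha$ is a set of pieces with distinct hyperedges. Its \emph{incidence graph} joins each piece $(h,S)$ to the vertices in $S$. Degrees and connectivity refer to this graph. We write $|\alpha|$ for the number of pieces and $\|\alpha\|$ for the number of incidences. Vertices $1$ and $2$ are the \emph{terminals}.

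Let $\mathcal V_\alpha$ be the space of functions that depend only on the variables $Y_{h,i}$ with $(h,S)\in\alpha$ and $i\in S$, and have mean zero in each of them. These spaces are mutually orthogonal. An estimator of degree at most $D$ is orthogonal to $\mathcal V_\alpha$ when $|\alpha|>D$. Define
\[
\ell_\alpha:=\prod_{(h,S)\in\alpha}\ell_{h,S}\in\mathcal V_\alpha,\qquad\Psi_\alpha:=\E_g[x\,\ell_\alpha]\in\mathcal V_\alpha .
\]
Since $\prod_hL_h=\sum_\alpha\ell_\alpha$, every estimator of degree at most $D$ satisfies
\begin{equation}\label{eq:fx}
\E[fx\mid H]=\sum_{|\alpha|\le D}\langle f,\Psi_\alpha\rangle .
\end{equation}

For a nonterminal vertex $v$ and distinct hyperedges $h,h'\ni v$, let $P_{v,h,h'}$ average a function over the substitutions $(Y_{h,v},Y_{h',v})\mapsto(tY_{h,v},tY_{h',v})$, with $t$ Haar in $G$. This is an orthogonal projection that preserves every $\mathcal V_\alpha$. Projections at different vertices commute, since they act on different variables. Projections at the same vertex need not commute.

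\begin{lemma}\label{lem:psi}
If a nonterminal vertex $v$ lies in exactly two pieces of $\alpha$, with hyperedges $h$ and $h'$, then $P_{v,h,h'}\ell_\alpha$ is the average of $\ell_\alpha$ over $g_v$, and $P_{v,h,h'}\Psi_\alpha=\Psi_\alpha$. Moreover, $\Psi_\alpha=0$ unless the terminals are connected in $\alpha$ and no nonterminal vertex has degree one.
\end{lemma}

\begin{proof}
Since $\psi$ is a class function, the substitution above replaces $g_v$ by $t^{-1}g_v$ in $\ell_\alpha$. Also, $x$ does not depend on $g_v$. This proves the first statement. If $v$ has degree one, then averaging over $g_v$ gives zero. If the terminals are not connected, multiply every $g_i$ in the component of vertex $1$ on the right by a common Haar element. This leaves $\ell_\alpha$ unchanged and averages $x$ to zero.
\end{proof}

\begin{definition}[Core]
A \textbf{core} is a connected diagram that contains both terminals and has no nonterminal vertex of degree one. A node of its incidence graph is \textbf{special} if it is a terminal or has degree at least three. The edges of the graph split into \textbf{strands}, which are paths, possibly closed, with special ends and nonspecial interior nodes.
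\end{definition}

For a core $\beta$, let $k(\beta)$ be the number of strands. Let $P_\beta$ be the product of the projections at its nonterminal vertices of degree two.

\begin{lemma}\label{lem:norm}
For every core $\beta$ and every $g$, we have $\|P_\beta\ell_\beta\|^2\le\eta^{2|\beta|}\theta^{\|\beta\|}(Q/\theta)^{k(\beta)}$.
\end{lemma}

\begin{proof}
Let $\chi=\psi*\psi$, a class function that is invariant under inversion. For two potentials $g,g'$, put $t_i=(g_i')^{-1}g_i$. Integrating out the variables $Y_{h,i}$ gives
\[
\langle\ell_{h,S}(g),\ell_{h,S}(g')\rangle=\eta^2\int\prod_{i\in S}\chi(t_ib^{-1})\,db .
\]
By Lemma \ref{lem:psi}, $\|P_\beta\ell_\beta\|^2=\E_{g'}\langle\ell_\beta(g),\ell_\beta(g')\rangle$, where $g'$ resamples $g$ at the nonspecial vertices. This is $\eta^{2|\beta|}$ times the expectation of a product with one factor $\chi(t_ib_h^{-1})$ for each incidence. Here $t_i$ is the identity at special vertices, and all the other $t_i$ and $b_h$ are independent and Haar.

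Condition on the variables at the special nodes. Integrating the interior of a strand with $l$ edges gives a value of the $l$-fold convolution $\chi^{*l}$. By Fourier inversion,
\[
\|\chi^{*l}\|_\infty\le\sum_{\rho\text{ nontrivial}}r_\rho^2a_\rho^{2l}\le Q\theta^{l-1}.
\]
Multiply these bounds over the strands.
\end{proof}

\subsection{The Dual Certificate}\label{sec:certificate}

Bounding information by connectivity is the theme of information percolation \cite{AB,PW}. Here we use the M\"obius transform of connectivity, whose scalar form is classical in network reliability \cite{SP}. The scalar form would cost a factor of $Q$ for every hyperedge on a path, and so would miss the threshold. The next lemma supplies the projection $P_\beta$ that removes this loss.

\begin{lemma}\label{lem:W}
There are bounded operators $W_\beta$, indexed by diagrams and independent of $g$, with the following properties. Each $W_\beta$ acts only on the variables of the hyperedges in $\beta$ and preserves every $\mathcal V_\alpha$. In addition:
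\begin{enumerate}
\item[(i)] $\sum_{\beta\subseteq\alpha}W_\beta\Psi_\alpha=\Psi_\alpha$ for every diagram $\alpha$;
\item[(ii)] $W_\beta=0$ unless $\beta$ is a core;
\item[(iii)] if $\beta$ is a core, then $W_\beta=W_\beta P_\beta$ and $\|W_\beta\|_{\mathrm{op}}\le2^{k(\beta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce a Boolean variable $z_{v,h,h'}=z_{v,h',h}$ for each projection $P_{v,h,h'}$. Call a core \emph{$z$-admissible} if $z_{v,h,h'}=1$ whenever a nonterminal vertex $v$ lies in exactly two of its pieces, with hyperedges $h$ and $h'$. A union of admissible subdiagrams of a diagram is admissible. Indeed, a nonterminal vertex of degree two in the union lies in the same two pieces in one of the subdiagrams. Define
\[
F_\alpha(z)=\mathbf 1\{\alpha\text{ contains a $z$-admissible core}\},\qquad w_\beta(z)=\sum_{\alpha\subseteq\beta}(-1)^{|\beta\setminus\alpha|}F_\alpha(z).
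\]
By M\"obius inversion, $\sum_{\beta\subseteq\alpha}w_\beta=F_\alpha$.

\emph{Step 1: the scalar coefficients.} If $\beta$ is not $z$-admissible, then $w_\beta(z)=0$. For $\beta=\emptyset$ this is clear. Otherwise, some piece of $\beta$ lies in no admissible subdiagram. Adding that piece does not affect $F_\alpha(z)$, so the terms cancel in pairs.

Now let $\beta$ be a core. Group its pieces into \emph{classes}, by the equivalence relation generated by sharing a nonterminal vertex of degree two. Every piece lies on a strand, and the pieces on one strand belong to one class. So there are at most $k(\beta)$ classes. Every core inside $\beta$ is a union of classes, so $F_\alpha$ depends only on which classes are contained in $\alpha$. For each class $\mathcal C$, we have $\sum_{\alpha\subsetneq\mathcal C}(-1)^{|\mathcal C\setminus\alpha|}=-1$. Hence $w_\beta$ is a signed sum of at most $2^{k(\beta)}$ of the functions $F_\alpha$.

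\emph{Step 2: a decision tree.} Starting from $\alpha$, repeat the following rule, breaking ties in a fixed order. If a nonterminal vertex has degree one, delete its piece. Otherwise, if a nonterminal vertex that has not been queried has degree two, query the variable of its two pieces, and delete both if the answer is $0$. When neither move is possible, accept if the terminals are connected.

By induction, no piece of an admissible core inside $\alpha$ is ever deleted. Conversely, on acceptance the component of the terminals is admissible. This is because degrees only decrease, so a vertex of final degree two was queried with its final two pieces. The tree therefore computes $F_\alpha$. Along each branch, it queries \emph{at most one variable at each vertex}.

\emph{Step 3: substitution.} The unique multilinear polynomial representing $F_\alpha$ is a sum over the accepting leaves of products of factors $z$ or $1-z$. By Step 2, each of its monomials has at most one variable at each vertex. In such a monomial we can substitute $P_{v,h,h'}$ for $z_{v,h,h'}$ without ambiguity, because the resulting projections commute. Substitution is linear on the span of these monomials. Let $\widehat F_\alpha$ and $W_\beta$ be the images of $F_\alpha$ and $w_\beta$. Then $\sum_{\beta\subseteq\alpha}W_\beta=\widehat F_\alpha$.

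Each leaf gives an orthogonal projection. Two distinct branches first separate at a query of some variable, with projection $P$. Their ranges lie in the range of $P$ and the kernel of $P$, respectively, and so are orthogonal. Thus $\widehat F_\alpha$ is itself an orthogonal projection. Together with Step 1, this proves (ii) and the norm bound in (iii).

If $v$ is a nonterminal vertex of degree two in a core $\beta$, then $w_\beta$ vanishes whenever the corresponding variable is $0$. So that variable divides every monomial of $w_\beta$, which gives $W_\beta=W_\beta P_\beta$.

Finally, suppose that $\Psi_\alpha\ne0$. By Lemma \ref{lem:psi}, the branch on which every answer is $1$ deletes nothing and accepts, and its projection fixes $\Psi_\alpha$. Hence $\widehat F_\alpha\Psi_\alpha=\Psi_\alpha$, which is (i).
\end{proof}

\begin{proposition}\label{prop:general}
For any distribution of the hypergraph that is independent of $g$, with each hyperedge independently good with probability $\eta$,
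\[
\Corr_D(x)^2\le\E\sum_{\beta\text{ core},\ |\beta|\le D}\Big(\frac{\eta^2}q\Big)^{|\beta|}\theta^{\|\beta\|}\Big(\frac{4Q}\theta\Big)^{k(\beta)} .
\]
\end{proposition}

\begin{proof}
Write $H(\beta)$ for the set of hyperedges in $\beta$, and define
\[
u:=x\sum_{|\beta|\le D}\frac{W_\beta\ell_\beta}{\prod_{h\in H(\beta)}L_h}.
\]
Let $f$ have degree at most $D$. The denominators cancel the corresponding densities. Expanding the remaining densities gives
\[
\E[fu\mid H]=\sum_{|\beta|\le D}\E_g\Big[x\Big\langle f,\ (W_\beta\ell_\beta)\prod_{h\notin H(\beta)}L_h\Big\rangle\Big]=\sum_{|\beta|\le D}\ \sum_{\alpha\supseteq\beta}\langle f,W_\beta\Psi_\alpha\rangle .
\]
Since $W_\beta\Psi_\alpha\in\mathcal V_\alpha$, only terms with $|\alpha|\le D$ contribute. By Lemma \ref{lem:W}(i) and \eqref{eq:fx}, the sum equals $\E[fx\mid H]$. Cauchy--Schwarz now gives $\Corr_D(x)^2\le\E u^2$.

Given $g$ and $H$, the term of $u$ indexed by $\beta$ has mean zero in each $Y_h$ with $h\in H(\beta)$. Indeed, $L_h$ cancels and $W_\beta\ell_\beta\in\mathcal V_\beta$. So terms with different sets $H(\beta)$ are orthogonal. For terms with the same set, use $L_h\ge q$ and the orthogonality of the spaces $\mathcal V_\beta$. This yields
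\[
\E[u^2\mid g,H]\le x^2\sum_{|\beta|\le D}q^{-|\beta|}\|W_\beta\ell_\beta\|^2 .
\]
Apply Lemma \ref{lem:W}(ii), (iii) and Lemma \ref{lem:norm}, and use $\E x^2=1$.
\end{proof}

\subsection{Counting Cores}\label{sec:count}

Write $\exp_D(t)=\sum_{j\le D}t^j/j!$ and $e_3(t)=\sum_{j\ge3}t^j/j!$. The scale $D_*$ comes from the following estimate.

\begin{lemma}\label{lem:trunc}
Let $\tau,\kappa,\delta>0$ and $t_0=\log(1+\tau/(2\kappa))$. If $D\delta^2\le(\tau/4)\min\{t_0,t_0^2\}$, then
\[
\exp_D\big(\kappa\delta^{-2}e_3(\delta y)\big)\le e^{\tau y^2}\qquad\text{for all }y\ge0 .
\]
\end{lemma}

\begin{proof}
Put $t=\delta y$ and $\lambda=\max\{1,(e^t-1)/(e^{t_0}-1)\}$. Since $\lambda\ge1$, we have $\exp_D(w)\le\lambda^De^{w/\lambda}$ for $w\ge0$. The inequality $e_3(t)\le t^2(e^t-1)$ gives $\kappa\delta^{-2}e_3(t)/\lambda\le\tau y^2/2$.

It remains to show that $D\log\lambda\le\tau y^2/2$. This is trivial for $t\le t_0$. For $t>t_0$, concavity of $1-e^{-t}$ gives $\lambda\le e^tt/t_0$. Then $\log\lambda\le t+t/t_0\le2t^2/\min\{t_0,t_0^2\}$, and the hypothesis applies.
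\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We bound the sum in Proposition \ref{prop:general}. Let $\Gamma$ be an isomorphism type of incidence graph of a core. Isomorphisms must fix each terminal and preserve the two kinds of nodes. Suppose that $\Gamma$ has $v$ nonterminal vertices. With $(m)_l$ denoting a falling factorial, the expected number of cores of this type is at most
\[
\frac{m^v}{|\operatorname{Aut}\Gamma|}\prod_{\text{pieces}}(K+B)\frac{(n)_{|S|}}{(m)_{|S|}} .
\]
Put $\delta=n/\sqrt m$. Since $(K+B)\eta^2/q=K^2/B$, a piece of size $l$ receives total weight
\[
\frac{K^2}B\,\theta^l\frac{(n)_l}{(m)_l}\le\frac\kappa m\Big(\frac nm\Big)^{l-2}=\kappa\,\delta^{l-2}m^{-l/2}.
\]
Assign each factor $m^{-1/2}$ to the vertex of the corresponding incidence. The contribution of $\Gamma$ is then at most $(4Q/\theta)^{k(\Gamma)}/|\operatorname{Aut}\Gamma|$ times a product of node weights:
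\[
\kappa\delta^{l-2}\ \text{ for a piece},\qquad m^{1-l/2}\ \text{ for a nonterminal vertex},\qquad m^{-l/2}\ \text{ for a terminal},
\]
where $l$ is the degree of the node. A nonspecial piece has weight $\kappa$, and a nonspecial vertex has weight $1$.

Suppose that $\Gamma$ has $j$ special pieces and $j'$ special nonterminal vertices. Then $j\le D$ and $j'\le nD$. Label the special nodes of each of these two kinds, and order the edges at every special node. A labeled graph is determined by the degrees of the special nodes, a perfect matching of the $2k$ strand ends, and the number of interior pieces on each strand. Automorphisms act freely on the labelings, so $\Gamma$ arises from exactly
\[
\frac{j!\,j'!\prod_{\text{special nodes}}(\text{degree})!}{|\operatorname{Aut}\Gamma|}
\]
such descriptions. We may therefore sum over all descriptions, dividing each weight by the numerator of this expression.

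Summing over the number of interior pieces contributes at most $1/(1-\kappa)\le1/\varepsilon$ for each strand. Put $\Lambda=4Q/(\theta\varepsilon)$, and let $y=\sqrt\Lambda\,|\zeta|$ with $\zeta$ standard normal. The matchings and the strand factors together contribute at most
\[
(2k-1)!!\,\Lambda^k=\E y^{2k}.
\]
Here $2k$ is the total degree of the special nodes. Allowing odd totals only adds nonnegative terms, and the sums over degrees then factor inside the expectation. Each terminal has degree at least one, and each other special node has degree at least three. Therefore
\begin{equation}\label{eq:master}
\Corr_D(x)^2\le\E\Big[\big(e^{y/\sqrt m}-1\big)^2\ \exp_D\big(\kappa\delta^{-2}e_3(\delta y)\big)\ \exp_{nD}\big(m\,e_3(y/\sqrt m)\big)\Big].
\end{equation}

Take $\tau=1/(8\Lambda)$. For $\kappa\le1$, the number $t_0$ in Lemma \ref{lem:trunc} satisfies $\min\{t_0,t_0^2\}\ge c'\log(2/\kappa)$, where $c'>0$ depends only on $\tau$. For small $c$, the hypothesis $D\delta^2\le c\log(2/\kappa)$ thus bounds the second factor in \eqref{eq:master} by $e^{\tau y^2}$. The other hypothesis is $nD/m\le c$. Lemma \ref{lem:trunc}, with $(\kappa,\delta,D)$ replaced by $(1,m^{-1/2},nD)$, then bounds the third factor by $e^{\tau y^2}$. The first factor is at most $y^2e^{2y}/m$. Hence
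\[
\Corr_D(x)^2\le\frac1m\,\E\big[y^2e^{2y}e^{\zeta^2/4}\big]\le\frac Cm .\qedhere
\]
\end{proof}

\section{Remarks on the Comparison with Pairwise Synchronization}

We now collect the consequences for data of polynomial size. Recall that $D_*=(m/n^2)\log(2/\kappa)$.

\begin{corollary}\label{cor:main}
Fix $\varepsilon\in(0,1)$ and $\gamma>0$. Suppose that $K+B\le m^\gamma$ and $d/\log^2m\to\infty$.
\begin{enumerate}
\item Let $n=o(\sqrt{m/\log m})$. If $\kappa\ge1+\varepsilon$, then the pairwise spectral method has correlation bounded away from zero. If $\kappa\le1-\varepsilon$, then every estimator of degree $O(\log m)$ has vanishing correlation.
\item Let $n\ge C\log m$ and $\kappa\le1-\varepsilon$. Then every estimator of degree at most $cD_*$ has vanishing correlation, while all vertices can be recovered with vanishing error in time $m^{O(1+D_*)}$.
\item Let $n\ge C\sqrt{m\log m}$. Then all vertices can be recovered with vanishing error in polynomial time, whatever the value of $\kappa$.
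\end{enumerate}
\end{corollary}

\begin{proof}
The first part is Proposition \ref{prop:spectral} and Theorem \ref{thm:lower}. For large $m$, we have $1/\kappa\le B\le m^\gamma$. So in the second part $\log(2/\kappa)\le n$, and Theorems \ref{thm:seeded} and \ref{thm:lower} apply. In the third part, Theorem \ref{thm:seeded} applies with $D=1$.
\end{proof}

Higher order therefore has two separate benefits. The first is accuracy, and it appears as soon as $n$ grows. Suppose that $\kappa>1$ is constant and $\pi(G)$ is infinite, as for $SO(3)$. In the pairwise benchmark, Proposition \ref{prop:info} bounds the information about $g_1g_2^{-1}$ by a constant, so no estimator has vanishing error. Theorem \ref{thm:above} gives vanishing error from the hyperedges whenever $n\to\infty$.

The second benefit is tolerance to outliers. Let $n\ge C\log m$ and $\kappa\to0$ in Corollary \ref{cor:main}. Then every estimator fails in the pairwise benchmark, while recovery from the hyperedges remains possible. This benefit is available in polynomial time above the scale $n\approx\sqrt m$, at which two hyperedges typically overlap. Below that scale it is out of reach of low-degree estimators.

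For triples and quadruples, as in \cite{DK}, Theorem \ref{thm:lower} shows that estimators of degree up to $cm$ cannot move the threshold at all. The same is true for $n=2$, where the theorem gives a sharp estimation lower bound at linear degree for every compact group.

\section{Conclusion}

We determined the outlier threshold of higher-order synchronization for low-degree estimators, and the exponent needed to cross it up to constant factors. For distributed synchronization with random patches, the results identify $\sqrt m$ as the patch size at which working directly with the patches becomes decisively better than working with pairs.

Three limitations remain. Theorem \ref{thm:lower} concerns a class of estimators, and is not a lower bound on the running time of all algorithms. It also requires the noise to have a square-integrable density, which excludes exact measurements in a continuous group. In that setting a single consistent cycle certifies its measurements, as exploited in \cite{LS,DK}. Finally, our outliers are uniform. Structured outliers can cancel the pairwise signal altogether, and it would be interesting to find the corresponding trade-off for them.

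\appendix

\section{Additional Proofs}\label{app:spectral}

We use the following inequality of Brailovskaya and van Handel. It is \cite[Theorem 2.14]{BvH}, combined with the bounds on its parameters recalled in that paper. Let $M$ be a sum of independent, centered, self-adjoint $N\times N$ matrices, each of norm at most $L$. Let $\sigma^2=\|\E M^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $M$. Then, with probability at least $1-2/N$,
\begin{equation}\label{eq:bvh}
\|M\|\le2\sigma+C\Big(\sqrt{v\sigma}\,\log^{3/4}N+v\log^{1/2}N+L^{1/3}\sigma^{2/3}\log^{2/3}N+L\log N\Big).
\end{equation}
The last step below is the usual resolvent argument for outlying eigenvalues, as in \cite{BN}.

\begin{proof}[Proof of Proposition \ref{prop:spectral}]
Passing to subsequences, assume that $\sqrt\kappa\to\lambda\in(1,\infty]$. Write $A=A^{\mathrm g}+A^{\mathrm b}$ for the contributions of the good and bad hyperedges, and condition on their numbers $K'$ and $B'$. Put
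\[
\Pi=\frac{RR^*}m,\qquad\mu=\frac{\theta Kn(n-1)}{m-1},\qquad\sigma^2=\frac{B'n(n-1)}m .
\]
Then $\Pi$ is a projection of rank $r$ and $\mu\ge\theta d(n-1)$. In probability, $K'/K\to1$ and $\sigma/\mu\to1/\lambda$. On the blocks of $h$, the matrix $A_h$ has eigenvalue $n-1$ with multiplicity $r$, and eigenvalue $-1$ otherwise.

\emph{The good hyperedges.} We have $\E[A^{\mathrm g}\mid g]=(K'/K)\mu(\Pi-I/m)$. Each summand has norm $n-1$ and satisfies $\E[A_h^2\mid g]\preceq(n-1)^2(n/m)I$. The matrix Bernstein inequality \cite{Tr} bounds the deviation by $Cn(\sqrt{d\log m}+\log m)$. Hence $\|A^{\mathrm g}-\mu\Pi\|=o(\mu)$ with high probability.

\emph{The bad hyperedges.} A product of entries has mean zero if some $Y_{h,i}$ appears in it exactly once. It follows that $\E A^{\mathrm b}=0$ and $\E(A^{\mathrm b})^2=\sigma^2I$, and that blocks indexed by different unordered pairs are uncorrelated. Thus $v^2\le C\sigma^2/m$. Also, $L=n-1=o(\mu/\log^2m)$. By \eqref{eq:bvh}, with high probability
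\begin{equation}\label{eq:edge}
\|A^{\mathrm b}\|\le2\sigma+o(\mu).
\end{equation}
If $\lambda=\infty$, then $\|A-\mu\Pi\|=o(\mu)$ and the claim follows. Assume now that $\lambda<\infty$, so that $n/\sigma\to0$ and $B'\to\infty$. Put $M=A^{\mathrm b}/\sigma$.

\emph{The semicircle law.} Expand $\E\tr M^l/(mr)$, for fixed $l$, over closed walks that alternate between vertices and hyperedges and change vertex at each hyperedge. A walk contributes only if it traverses each of its incidences at least twice. Consider a shape of walk with $j$ distinct vertices, $e$ distinct hyperedges and $\iota$ distinct incidences. Then $2e\le\iota\le l$ and $j+e-1\le\iota$. Its contribution is at most
\[
m^{j-1}(B')^e(n/m)^\iota\sigma^{-l}\le2^e\,m^{j+e-1-\iota}(n/\sigma)^{l-2e}.
\]
This tends to zero unless the walk traverses a tree with $\iota=l=2e$. Such shapes correspond to rooted plane trees with $l/2$ edges, and each contributes $1+o(1)$. So the expected spectral distribution of $M$ converges to the semicircle law.

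Resampling one hyperedge changes $M$ by at most $4rn/\sigma$ in nuclear norm. For a $1$-Lipschitz function $\varphi$, the Efron--Stein inequality therefore bounds the variance of $\tr\varphi(M)/(mr)$ by $CB'n^2/(\sigma^2m^2)\le C/m$. Hence the spectral distribution converges in probability.

\emph{The outlying eigenvalues.} Fix $2<t<\lambda+1/\lambda$. Put $T=(tI-M)^{-1}$ and $\mathsf s=(t-\sqrt{t^2-4})/2$, so that $\lambda\mathsf s>1$. By \eqref{eq:edge} and the semicircle law, $\|T\|=O(1)$ and $\tr T/(mr)\to\mathsf s$. The matrix $T$ is independent of $g$. Given $T$, Schur's lemma shows that $R^*TR/m$ has mean $(\tr T/(mr))I$. Its terms $R_i^*T_{ij}R_j$ are uncorrelated across unordered pairs, so its variance is $O(\|T\|_F^2/m^2)=O(1/m)$. Thus $R^*TR/m\to\mathsf sI$ in probability.

For $w=TRz$ with $z\in\mathbb C^r\setminus\{0\}$, it follows that
\[
w^*(M+\lambda\Pi-tI)w=m\big(\lambda\mathsf s^2-\mathsf s+o(1)\big)\|z\|^2>0,
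\]
uniformly in $z$. So $M+\lambda\Pi$ has $r$ eigenvalues above $t$, and $A/\sigma$ has $r$ eigenvalues above $t-o(1)$. Every unit vector $w$ in the span of the top $r$ eigenvectors of $A$ then satisfies
\[
t-o(1)\le w^*Aw/\sigma\le2+\lambda\|\Pi w\|^2+o(1).
\]
Letting $t\uparrow\lambda+1/\lambda$ gives $\|\Pi w\|\ge1-1/\lambda-o(1)$. The minimum of $\|\Pi w\|$ over these vectors is $\smin(Z(X))$, which completes the proof.
\end{proof}

\end{document}
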